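# The Cost of Not Getting Worse in Non-Smooth Non-Convex Optimization with Decision-Dependent Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Under decision-dependent sampling, a $(\delta,\epsilon)$-Goldstein stationary point can be found with $\mathcal O(d^2\delta^{-3}\epsilon^{-3})$ noisy function values. That point may be worse than the initial decision. We ask what it costs to require that the objective increase by at most $h\ge 0$. For an $L$-Lipschitz objective with noise variance $\sigma^2$, we give a one-point method with an expanding smoothing radius that meets this requirement at an additive cost of
$$\mathcal O\Big(\frac{d^2\sigma^2L^2}{\delta\epsilon^3(h+\delta\epsilon)}\Big)$$
queries. We prove that in high dimension every randomized algorithm needs this many, up to a constant factor. In particular, for fixed $\delta$, asking only that the output be no worse than the start raises the dependence on accuracy from $\epsilon^{-3}$ to $\Theta(\epsilon^{-4})$. There is no such cost for smooth objectives or when samples can be reused.

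## 1 Introduction

We consider the problem
$$\min_{x\in\mathbb R^d} f(x)\triangleq\mathbb E_{\xi\sim\Xi(x)}[F(x;\xi)],$$
in which the data react to the deployed decision [2] and $f$ need not be smooth or convex. The map $\Xi$ is unknown, and we access $f$ through a stochastic zeroth-order oracle (SZO).

**Assumption 1.1.** A query at $x$ returns $F(x;\xi)$ for a fresh $\xi\sim\Xi(x)$. The answer has mean $f(x)$ and variance at most $\sigma^2$.

Liu, Wan, Ye and Lui [1] treat the non-smooth case by applying the online-to-non-convex conversion (O2NC) of [3] to a smoothed objective, following [4]. If $f$ is $L$-Lipschitz with initial gap $\gamma$, their two-point ZO-O2NC method finds a $(\delta,\epsilon)$-Goldstein stationary point with
$$\mathcal O\Big(\frac{\gamma+L\delta}{\delta\epsilon^3}\Big(\frac{d^2\sigma^2}{\delta^2}+dL^2\Big)\Big)\tag{1}$$
queries. Two queries never share a sample, so smoothing at radius $r$ gives a gradient estimator with variance of order $d^2\sigma^2/r^2$. The method therefore uses the largest radius available, $r\asymp\delta$.

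Smoothing at this radius changes function values by up to $L\delta$, whereas a Goldstein descent step is only guaranteed to gain $\delta\epsilon$. For example, take $f(x)=\max\{Lx,-Lx/3\}$ and start at its minimizer $x_0=0$. The $\delta$-smoothed function is minimized at $-\delta/2$. That point is $(\delta,0)$-stationary, and it is worse than $x_0$ by $L\delta/6$.

In pricing or strategic classification, $x_0$ is typically the decision already in use, and one would not replace it by a worse one. With exact oracles the issue does not arise, because the standard methods are descent methods [5, 6, 7]. This leads to our question.

*How many noisy function values are needed to find a Goldstein stationary point that is no worse than the initial decision?*

We answer it for a general tolerance $f(\hat x)\le f(x_0)+h$. Table 1 compares the rates.

**Table 1.** SZO complexity of returning a $(\delta,\epsilon)$-Goldstein stationary point $\hat x$, for $L=\sigma=\gamma=1$ and $\delta,\epsilon,h\le1$.

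| Method | Bound on $f(\hat x)-f(x_0)$ | SZO complexity |
|---|---|---|
| ZO-O2NC [1] | none stated | $\mathcal O(d^2\delta^{-3}\epsilon^{-3})$ |
| Fixed small radius (Remark 3.1) | $0$ | $\mathcal O(d^2\delta^{-3}\epsilon^{-5})$ |
| Algorithm 2 | $0$ | $\mathcal O(d^2\delta^{-3}\epsilon^{-3}+d^2\delta^{-2}\epsilon^{-4})$ |
| Algorithm 2 | $h$ | $\mathcal O(d^2\delta^{-3}\epsilon^{-3}+d^2\delta^{-1}\epsilon^{-3}(h+\delta\epsilon)^{-1})$ |
| Any algorithm, in the regime of Theorem 4.1 | $h$ | $\Omega(d^2\delta^{-1}\epsilon^{-3}(h+\delta\epsilon)^{-1})$ |

- In Section 3, we give a method whose smoothing radius grows with the decrease already secured. It uses one query per iteration and does not need to know $\gamma$.
- In Section 4, we prove that its additional cost is optimal in $d,\sigma,L,\delta,\epsilon$ and $h$ jointly, once $d$ is polynomially large in $L/\epsilon$.
- In Section 5, we show that the cost disappears for smooth objectives and for reusable samples.

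**Related work.** The closest lower bound is that of Rajaraman and Han [8] for bandit convex optimization. They hide a target vector in a thin tube around the graph of a Gaussian matrix. Using Fisher information, they show that finding an $\varepsilon$-optimal point takes $\Omega(\min\{d^2\varepsilon^{-4},d^{5/2}\varepsilon^{-2}\})$ queries. We use their tube, and their principle that the matrix must be learned before the vector. Their theorem does not give a stationarity bound: opposite walls of a thin tube have opposite gradients, which cancel in the Goldstein subdifferential. We remove this cancellation, and we place a sequence of hidden targets in one tube to obtain the dependence on $h$.

Revealing random directions one at a time is the method of [9, 10]. Recent lower bounds for Goldstein stationarity concern gradient oracles [11], or exact values and reusable samples [12, 13], and they do not constrain the value of the output. Paying for exploration out of earlier gains is familiar from conservative bandits [14].

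## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm, $\mathbb B(x,r)$ for the closed ball, and $\Pi_S$ for the projection onto $S$. We set $[q]_a^b=\min\{b,\max\{a,q\}\}$.

**Assumption 2.1.** The function $f$ is $L$-Lipschitz, and $f(x_0)-\inf f\le\gamma$.

**Definition 2.1.** Let $\partial f$ be the Clarke subdifferential and let $\partial_\delta f(x)=\operatorname{conv}\bigcup_{y\in\mathbb B(x,\delta)}\partial f(y)$. A point $x$ is *$(\delta,\epsilon)$-stationary* if $\operatorname{dist}(0,\partial_\delta f(x))\le\epsilon$. It is a *$(\delta,\epsilon,h)$-solution* if, in addition, $f(x)\le f(x_0)+h$.

From a point that is not $(\delta,\epsilon)$-stationary, some step of length $\delta$ decreases $f$ by more than $\delta\epsilon$ [5]. Hence solutions exist for every $h\ge0$. We assume $\epsilon\le L$ and $\delta\epsilon\le\gamma$, since otherwise $x_0$ is a solution. Only the output is constrained, and queries may be made anywhere.

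### 2.1 Randomized Smoothing and Residual Feedback

Let $f_r(x)$ be the average of $f$ over $\mathbb B(x,r)$, with $f_0=f$. Clearly $|f_r-f_{r'}|\le L|r-r'|$. For $r>0$, the function $f_r$ is continuously differentiable and $\nabla f_r(x)\in\partial_rf(x)$ [15]. We estimate this gradient by residual feedback [16].

**Lemma 2.1** ([1, Lemma 3.2]). *Let $y_0,y_1,\dots$ be chosen adaptively. After $y_t$ is chosen, draw $\theta_t$ uniformly from the unit sphere, and let $F_t$ be the SZO answer at $y_t+r\theta_t$. Under Assumptions 1.1 and 2.1, $g_t=\frac dr(F_t-F_{t-1})\theta_t$ has mean $\nabla f_r(y_t)$ given the past and $y_t$, and*
$$\mathbb E\|g_t\|^2\le\frac{6d^2\sigma^2}{r^2}+144\sqrt{2\pi}\,dL^2+\frac{6d^2L^2}{r^2}\,\mathbb E\|y_t-y_{t-1}\|^2 .$$

### 2.2 Information Inequalities

We denote mutual information by $I$ and differential entropy by $\mathsf H$. Let $\pi$ be a positive, locally Lipschitz density on $\mathbb R^k$ with finite second moment and finite Fisher information. Let $\phi$ be the density of $\mathcal N(0,I_k/n)$. The Gaussian log-Sobolev inequality [17, 18] states that
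$$\mathrm{KL}(\pi\|\phi)\le\frac1{2n}\mathbb E_\pi\|\nabla\log(\pi/\phi)\|^2.\tag{2}$$
Integration by parts and a linear change of variables give the equivalent form
$$-\mathsf H(\pi)\le\tfrac12\mathbb E_\pi\|\Sigma\nabla\log\pi\|^2-\tfrac k2-\mathsf H(\mathcal N(0,I_k))-\log\det\Sigma\qquad\text{for all }\Sigma\succ0.\tag{3}$$
The use of (2) to bound mutual information by Fisher information appears in [19]. We also use the Donsker–Varadhan inequality. If $Q$ is the product of the marginal laws of $X$ and $Y$, then for bounded $g$,
$$\mathbb E\,g(X,Y)\le I(X;Y)+\log\mathbb E_Q\,e^{g}.\tag{4}$$

## 3 Zeroth-Order O2NC with an Expanding Radius

### 3.1 One Block

Algorithm 1 is one block of ZO-O2NC with residual feedback and the usual adaptive stepsize [20].

> **Algorithm 1:** $\mathrm{Block}(z,r,M)$
>
> 1. Set $D=\delta/(2M)$, $b_0=y_0=z$ and $\Delta_1=0$. Query $F_0$ as in Lemma 2.1.
> 2. For $t=1,\dots,M$:
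>    - Draw $s_t\sim\mathrm{Unif}[0,1]$. Set $y_t=b_{t-1}+s_t\Delta_t$ and $b_t=b_{t-1}+\Delta_t$.
>    - Form $g_t$ as in Lemma 2.1, and set $V_t=\sum_{j\le t}\|g_j\|^2$.
>    - Set $\Delta_{t+1}=\Pi_{\mathbb B(0,D)}(\Delta_t-Dg_t/\sqrt{V_t})$, with $0/0=0$.
> 3. Return $z^+=b_M$ and $\hat g=\frac1M\sum_tg_t$.

Up to an error term, a small $\hat g$ certifies the starting point of the block, and a large $\hat g$ certifies descent.

**Lemma 3.1.** *Suppose Assumptions 1.1 and 2.1 hold. Let $0<r\le\delta/2$, $M\ge\sqrt d\,\delta/(2r)$ and $G_r^2\triangleq6d^2\sigma^2/r^2+385dL^2$. There is a random variable $E\ge0$ with $\mathbb E E^2\le25G_r^2/M$ such that*
$$\operatorname{dist}(0,\partial_\delta f(z))\le\|\hat g\|+E,\qquad f_r(z^+)-f_r(z)\le\tfrac\delta2\,(E-\|\hat g\|).$$

### 3.2 The Method and Its Convergence Analysis

After $k$ descending blocks we have gained order $k\delta\epsilon$, so we can afford a smoothing bias of order $h+k\delta\epsilon$. The radius may thus grow linearly in $k$. Until the radius reaches $\delta/2$, the noise costs of the blocks are the terms of a convergent series. We stop by majority vote, which avoids a union bound over blocks.

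> **Algorithm 2:** Expanding-radius ZO-O2NC, with failure probability $p\in(0,1)$
>
> Set $z_1=x_0$. For $k=1,2,\dots$:
>
> 1. Set $r_k=\min\big\{\frac\delta2,\frac{32h+k\delta\epsilon}{64L}\big\}$ and $M_k=\big\lceil\big(\frac{420\,G_{r_k}}{p\epsilon}\big)^2\big\rceil$.
> 2. Compute $(z_{k+1},\hat g_k)=\mathrm{Block}(z_k,r_k,M_k)$. Call block $k$ *flat* if $\|\hat g_k\|\le\epsilon/2$.
> 3. If at least half of the blocks $1,\dots,k$ are flat, return $z_j$ for a uniformly random flat block $j$.

**Theorem 3.1.** *Suppose Assumptions 1.1 and 2.1 hold, and let $h\ge0$. With probability at least $1-p$, Algorithm 2 returns a $(\delta,\epsilon,h)$-solution within*
$$N_{\rm SZO}=\mathcal O\left(\frac1{p^2}\left[\frac{\gamma+h}{\delta\epsilon^3}\Big(\frac{d^2\sigma^2}{\delta^2}+dL^2\Big)+\frac{d^2\sigma^2L^2}{\delta\epsilon^3(h+\delta\epsilon)}\right]\right)$$
*queries.*

**Remark 3.1.** Fix $p$. At $h=L\delta$ the bound equals (1). It is attained with one query per iteration, for which [1] has $d^2L^2$ in place of $dL^2$. At $h=0$, the same proof with the radius frozen at $r_1$ gives a noise term of order $d^2\sigma^2L^2\gamma\delta^{-3}\epsilon^{-5}$. This is $\gamma/(\delta\epsilon)$ times the last term above.

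## 4 A Matching Lower Bound

We now show that the last term in Theorem 3.1 is necessary. We work at unit scale and rescale at the end.

### 4.1 The Hard Instance

Fix $T\in\mathbb N$ and $\rho\in(0,1]$. Set $H=400T$ and $t_k=8k$. Let $A\in\mathbb R^{n\times n}$ and $v_1,\dots,v_T\in\mathbb R^n$ have independent $\mathcal N(0,1/n)$ entries. For $x=(u,w,t,s)\in\mathbb R^n\times\mathbb R^n\times\mathbb R\times\mathbb R$, write $q_k=\langle v_k,u\rangle$ and define
$$
\begin{aligned}
B_k(x)&=\min\{2-q_k,\;t-t_k,\;t_{k+1}+2-t\},\\
P(x)&=\big[\max\{\|w-Au\|/\rho,\;\|u\|-14,\;t-t_{T+1},\;B_1,\dots,B_T\}\big]_0^1,\\
\Phi(x)&=-22\min\{t,t_{T+1}\}-\sum_{k=1}^T\omega_k(t)\,[q_k]_{-20}^{20},\qquad\omega_k(t)=\big[4-|t-t_k|\big]_0^1,\\
\varphi(x)&=\min\big\{H(2+|s+4|),\;\;\Phi(x)+H|s|+7HP(x)\big\}.
\end{aligned}
$$

The second branch of $\varphi$ is a tube of width $\rho$ around $\{w=Au\}$. Its floor $\Phi$ descends in $t$, but the *gate* $B_k$ blocks the way unless $q_k>1$. We say that $x$ *opens gate $k$* if $\|u\|<15$ and $q_k>1$. Until that happens, the only trace of $v_k$ is the $k$th summand of $\Phi$, which is visible only inside the tube.

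The first branch lies above the initial value and reveals nothing. Its slope in $s$ gives the inside and outside of the tube a common descent direction. As a result, the stationary points that are easy to find all have high values.

Call $(A,v_1,\dots,v_T)$ *regular* if $\|A\|\le3$ and $|\langle v_j,v_k\rangle-\mathbf 1_{j=k}|\le1/10$ for all $j,k$.

**Lemma 4.1.** *We have $\varphi(0)=0$ and $\varphi\ge-H$. For regular parameters, $\varphi$ is $(30H/\rho)$-Lipschitz, and every $(\frac12,\frac1{100})$-stationary point $x$ with $\varphi(x)\le H$ opens gate $T$.*

### 4.2 The Cost of One Gate

The next lemma is a version of the information bottleneck of [8] that can be chained. It allows $N$ observations about the tube, of which only $m$, at adaptively chosen times, concern the current vector. It also controls every query, and not only a final estimate. The proof counts the directions in which the tube has been found.

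**Lemma 4.2.** *There is a universal $c_1>0$ with the following property. Let $A\in\mathbb R^{n\times n}$ and $v\in\mathbb R^n$ have independent $\mathcal N(0,1/n)$ entries. Let*
$$Y_j=\mu_j(Au_j,\langle v,u_j\rangle)+\varsigma\zeta_j,\qquad j=1,\dots,N,$$
*where the $\zeta_j$ are fresh standard Gaussians. Here $u_j\in\mathbb B(0,15)$, $w_j\in\mathbb R^n$ and $\mu_j:\mathbb R^n\times\mathbb R\to\mathbb R$ are determined by $Y_1,\dots,Y_{j-1}$, and $u_{N+1}\in\mathbb B(0,15)$ is determined by $Y_1,\dots,Y_N$. Suppose that:*

*(i) $\mu_j$ is $\Lambda$-Lipschitz in its first argument and $1$-Lipschitz in its second;*

*(ii) $\mu_j(a,\cdot)$ is constant whenever $\|a-w_j\|\ge\rho$, where $0<\rho\le1$;*

*(iii) along every history, at most $m$ of the $\mu_j$ depend on their second argument.*

*Suppose also that*
$$m\le\frac{c_1n^2\varsigma^2}{\rho^2},\qquad\log(N+1)\le c_1n,\qquad\Big(1+\frac{N\Lambda^2}{n^2\varsigma^2}\Big)\log\frac{15}\rho\le c_1n.\tag{5}$$
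*Then $\Pr(\max_{j\le N+1}\langle v,u_j\rangle>1)\le1/20$.*

### 4.3 The SZO Complexity

A tolerance $h$ calls for walls of height of order $h+\delta\epsilon$. This leaves room for $T\asymp1+h/(\delta\epsilon)$ gates, and the Lipschitz constraint allows $\rho\asymp T\epsilon/L$. Adding up the costs of the gates gives the lower bound.

**Theorem 4.1.** *There are universal $c,C>0$ such that the following holds. Let $\sigma>0$ and $h\ge0$, and suppose*
$$h+C\delta\epsilon\le\min\Big\{\gamma,\frac{L\delta}{15}\Big\},\qquad d\ge C\Big(\frac{L^4}{\epsilon^4}\log\frac L\epsilon+\log\Big(1+\frac\sigma{\delta\epsilon}\Big)\Big).\tag{6}$$
*Consider a randomized algorithm that makes at most $N$ queries and returns a $(\delta,\epsilon,h)$-solution with probability at least $1/2$ on every instance satisfying Assumptions 1.1 and 2.1. Then*
$$N\ge c\,\frac{d^2\sigma^2L^2}{\delta\epsilon^3(h+\delta\epsilon)}.$$

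The hard instances have $F(x;\xi)=\xi$ and $\Xi(x)=\mathcal N(f(x),\sigma^2)$. The bound therefore holds even when the loss is known and the samples are observed. Comparing the terms of Theorem 3.1 gives our main conclusion.

**Corollary 4.1.** *If (6) holds and $\gamma(h+\delta\epsilon)\le\min\{L^2\delta^2,d\sigma^2\}$, then the SZO complexity of finding a $(\delta,\epsilon,h)$-solution is*
$$\Theta\Big(\frac{d^2\sigma^2L^2}{\delta\epsilon^3(h+\delta\epsilon)}\Big).$$
*At $h=0$ it is $\Theta(d^2\sigma^2L^2\delta^{-2}\epsilon^{-4})$.*

**Comparison with [1].** Suppose that in Corollary 4.1 we have $h=0$ and $\gamma\le L\delta\le\sigma\sqrt d$. Then the complexity exceeds (1) by a factor of order $L/\epsilon$, so not getting worse is polynomially harder than stationarity alone. Conversely, suppose (6) holds but the second condition of the corollary fails. Then the bound of Theorem 3.1 is within a constant factor of (1), and the requirement adds nothing to that rate.

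## 5 Extension to Smooth Problems and Reusable Samples

The extra cost needs both non-smoothness and independent noise. If either is removed, the rates of [1, Theorem 4.1] and [4], respectively, can be attained with $h=0$.

**Proposition 5.1.** *Suppose Assumption 2.1 holds. In each case below, a variant of Algorithm 2 returns, with probability at least $2/3$, a point $\hat x$ that satisfies $f(\hat x)\le f(x_0)$ and the stated guarantee.*

*(a) If Assumption 1.1 holds, $\nabla f$ is $L_g$-Lipschitz and $\epsilon^2\le L_g\gamma$, then $\|\nabla f(\hat x)\|\le2\epsilon$ after $\mathcal O(\gamma d^2\sigma^2L_g^3\epsilon^{-6}+\gamma dL^2L_g\epsilon^{-4})$ queries.*

*(b) If $\Xi$ does not depend on $x$, each $F(\cdot;\xi)$ is $L$-Lipschitz, and each sample can be evaluated twice, then $\hat x$ is $(\delta,\epsilon)$-stationary after $\mathcal O(\gamma dL^2\delta^{-1}\epsilon^{-3})$ queries.*

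## 6 Conclusions and Future Work

We determined the cost, in high dimension, of requiring a Goldstein stationary point to be nearly as good as the initial decision. An expanding smoothing radius attains this cost, and no algorithm does better.

Two questions remain. First, our lower bound is tight only when $d$ is at least of order $(L/\epsilon)^4\log(L/\epsilon)$, and in low dimension it may be cheaper to learn the whole tube. Second, we have not shown that the $\gamma$-dependent terms inherited from (1) are optimal.

## References

[1] C. Liu, Z. Wan, H. Ye, J. C. S. Lui. Stochastic non-smooth non-convex optimization with decision-dependent distributions. arXiv:2605.06549, 2026.

[2] J. Perdomo, T. Zrnic, C. Mendler-Dünner, M. Hardt. Performative prediction. ICML, 2020.

[3] A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. ICML, 2023.

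[4] G. Kornowski, O. Shamir. An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization. JMLR, 2024.

[5] A. A. Goldstein. Optimization of Lipschitz continuous functions. Math. Program., 1977.

[6] J. Zhang, H. Lin, S. Jegelka, S. Sra, A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. ICML, 2020.

[7] D. Davis, D. Drusvyatskiy, Y. T. Lee, S. Padmanabhan, G. Ye. A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions. NeurIPS, 2022.

[8] N. Rajaraman, Y. Han. The price of hidden curvature: improved lower bounds for bandit convex optimization. arXiv:2607.18652, 2026.

[9] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.

[10] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Math. Program., 2023.

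[11] G. Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780, 2026.

[12] H. Zhang et al. Joint lower bounds for zeroth-order nonconvex optimization on Euclidean balls. arXiv:2610.00275, 2026.

[13] Y. Xia, X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.

[14] Y. Wu, R. Shariff, T. Lattimore, C. Szepesvári. Conservative bandits. ICML, 2016.

[15] T. Lin, Z. Zheng, M. I. Jordan. Gradient-free methods for deterministic and stochastic nonsmooth nonconvex optimization. NeurIPS, 2022.

[16] Y. Zhang, Y. Zhou, K. Ji, M. Zavlanos. A new one-point residual-feedback oracle for black-box learning and control. Automatica, 2022.

[17] A. J. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. Information and Control, 1959.

[18] L. Gross. Logarithmic Sobolev inequalities. Amer. J. Math., 1975.

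[19] E. Aras, K.-Y. Lee, A. Pananjady, T. Courtade. A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. ISIT, 2019.

[20] F. Orabona. A modern introduction to online learning. arXiv:1912.13213, 2019.

## Appendix A The Proof of Section 3

### A.1 The Proof of Lemma 3.1

We have $\|y_t-y_{t-1}\|\le2D\le2r/\sqrt d$ and $144\sqrt{2\pi}+24\le385$. Lemma 2.1 therefore gives $\mathbb E\|g_t\|^2\le G_r^2$. Given the history before $s_t$ is drawn, $\Delta_t$ is fixed and $g_t$ has mean
$$\nabla_t\triangleq\int_0^1\nabla f_r(b_{t-1}+s\Delta_t)\,ds .$$
Define
$$E=\frac1M\Big\|\sum_t(g_t-\nabla_t)\Big\|+\frac1{DM}\Big|\sum_t\langle g_t-\nabla_t,\Delta_t\rangle\Big|+\frac{3\sqrt{V_M}}M .$$
By orthogonality of martingale increments, each of the first two terms has $L^2$ norm at most $G_r/\sqrt M$. The third has $L^2$ norm at most $3G_r/\sqrt M$. Hence $\mathbb EE^2\le25G_r^2/M$.

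The path stays in $\mathbb B(z,\delta/2)$, and $r\le\delta/2$. So every $\nabla_t$ lies in the compact convex set $\partial_\delta f(z)$, and so does their average. This proves the first inequality.

For $\|\Delta\|\le D$, the standard telescoping bound for projected gradient descent gives
$$\sum_t\langle g_t,\Delta_t-\Delta\rangle\le\frac{(2D)^2\sqrt{V_M}}{2D}+\frac D2\sum_t\frac{\|g_t\|^2}{\sqrt{V_t}}\le3D\sqrt{V_M}.$$
Choose $\Delta$ with $\langle\hat g,\Delta\rangle=-D\|\hat g\|$. The second inequality follows because $f_r(z^+)-f_r(z)=\sum_t\langle\nabla_t,\Delta_t\rangle$ and $DM=\delta/2$. ∎

### A.2 The Proof of Theorem 3.1

**Errors.** For the analysis, let the blocks continue forever, and let $K$ be the stopping index. Since $r_k\ge\delta\epsilon/(64L)$, we have $M_k\ge32\sqrt dL/\epsilon\ge\sqrt d\,\delta/(2r_k)$. Lemma 3.1 thus applies to each block conditionally on the earlier ones. Its error satisfies $\mathbb E[E_k^2\mid\text{past}]\le\eta^2$, where $\eta=p\epsilon/84$.

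Let
$$Z=\sup_k\frac1k\sum_{j\le k}E_j,\qquad X_k=\sum_{j\le k}\frac{E_j-\mathbb E[E_j\mid\text{past}]}j .$$
Summation by parts gives $Z\le\eta+2\sup_k|X_k|$. Doob's inequality gives $\mathbb E\sup_kX_k^2\le4\eta^2\sum_jj^{-2}\le9\eta^2$. Hence $\mathbb EZ\le7\eta=p\epsilon/12$, and $\Pr(Z>\epsilon/8)\le2p/3$.

**Function values.** Suppose $Z\le\epsilon/8$, and let $1\le k<K$. More than half of the first $k$ blocks are not flat, so $\sum_{j\le k}\|\hat g_j\|\ge k\epsilon/4$. By Lemma 3.1,
$$\sum_{j\le k}\big(f_{r_j}(z_{j+1})-f_{r_j}(z_j)\big)\le-\frac{k\delta\epsilon}{16}.\tag{7}$$
The radii are nondecreasing, so the left side differs from $f(z_{k+1})-f(x_0)$ by at most
$$Lr_1+L\sum_{j=2}^k(r_j-r_{j-1})+Lr_k=2Lr_k\le h+\frac{k\delta\epsilon}{32}.$$
Therefore
$$f(z_{k+1})\le f(x_0)+h-\frac{k\delta\epsilon}{32}.\tag{8}$$
It follows that all of $z_1,\dots,z_K$ have value at most $f(x_0)+h$, and that $K\le1+32(\gamma+h)/(\delta\epsilon)$.

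**Stationarity.** If block $j$ is flat and $z_j$ is not $(\delta,\epsilon)$-stationary, then $E_j>\epsilon/2$. At most $2KZ/\epsilon$ of the first $K$ blocks are of this kind, while at least $K/2$ are flat. The probability of returning such a point is therefore at most $4\,\mathbb EZ/\epsilon\le p/3$. The total failure probability is at most $p$.

**Queries.** Block $k$ uses $M_k+1=\mathcal O(G_{r_k}^2p^{-2}\epsilon^{-2})$ queries, and
$$\sum_{k\le K}\frac1{r_k^2}\le\frac{4K}{\delta^2}+\sum_{k\ge1}\frac{(64L)^2}{(32h+k\delta\epsilon)^2}\le\frac{4K}{\delta^2}+\frac{2(64L)^2}{\delta\epsilon\,(32h+\delta\epsilon)}.$$
Substituting the bound on $K$ completes the proof. ∎

## Appendix B The Proof of Section 4

The supports of the $\omega_k$ have disjoint interiors, so $\Phi\ge-176(T+1)-20\ge-H$. We use two facts throughout.

- **(F1)** If $P(x)=1$, then $\varphi(x)=H(2+|s+4|)$. Indeed, the second branch is then at least $H(6+|s|)$.
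- **(F2)** If $t\ge t_i+1$ and $q_k\le1$ for all $k\ge i$, then $P(x)=1$. Indeed, either $t\ge t_{T+1}+1$, or $t\in[t_k+1,t_{k+1}+1]$ for some $i\le k\le T$, in which case $B_k\ge1$.

### B.1 The Proof of Lemma 4.1

We have $P(0)=\Phi(0)=0$, so $\varphi(0)=0$. The bound $\varphi\ge-H$ follows from $\Phi\ge-H$. For regular parameters, $\|v_k\|\le1.05$. Then $P$ is $(4/\rho)$-Lipschitz and $\Phi$ is $44$-Lipschitz, which gives the Lipschitz bound.

Suppose $\varphi(x)\le H$ and $x$ does not open gate $T$. The first branch is at least $2H$, so the second is at most $H$. Hence $|s|\le2$ and $P(x)<1$. This gives $\|u\|<15$, hence $q_T\le1$, and then $t<t_T+1$ by (F2).

Let $U$ be the open unit ball around $x$, and mark the coordinates of its points with primes. We will find $\nu$ with $\|\nu\|<100$ and $s$-component $-1/H$ such that, within $U$,
$$\text{along }\nu,\quad P\text{ is nonincreasing and }\Phi\text{ decreases at rate at least }2.\tag{9}$$
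Since $s'>-4$ on $U$, both branches of $\varphi$ then decrease along $\nu$ at rate at least $1$, and so does their minimum. Thus $\langle g,\nu\rangle\le-1$ for all $g\in\partial_{1/2}\varphi(x)$, and $x$ is not $(\frac12,\frac1{100})$-stationary.

Clipping commutes with maxima and minima, so we may check each term of $P$ after clipping it to $[0,1]$. The term $[t'-t_{T+1}]_0^1$ vanishes on $U$. If $q_k\ge4$, then $q_k'>2$ and $[B_k]_0^1$ also vanishes on $U$.

**Case 1: for every $k\le T$, either $|t-t_k|\ge2$ or $q_k\ge4$.** Take $\nu=(0,0,1,-1/H)$, which leaves $u'$ and $w'$ unchanged. If $|t-t_k|\ge2$, then $[t'-t_k]_0^1$ is constant on $U$, so $[B_k]_0^1$ is nonincreasing in $t'$. The sum in $\Phi$ is $20$-Lipschitz in $t'$, so $\Phi$ decreases at rate at least $22-20=2$. This proves (9).

**Case 2: for some $k\le T$, $|t-t_k|<2$ and $q_k<4$.** With $v_0=0$, set
$$u^*=8(v_{k-1}+v_k),\qquad a=u^*-u,\qquad\nu=(a,Aa,0,-1/H).$$
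Regularity gives $\|u^*\|\le8\sqrt{2.4}<13$. So $\|a\|<28$ and $\|\nu\|^2\le10\cdot28^2+1<100^2$. Both $w'-Au'$ and $t'$ are constant along $\nu$. For $j\in\{k-1,k\}$ with $j\ge1$ and $q_j<4$,
$$\langle v_j,a\rangle\ge8(0.9-0.1)-4>2.\tag{10}$$

On $U$ we have $|t'-t_k|<3$ and $|q_k'|<20$. So $\Phi=-22t'-q_k'$ there, and (10) gives the required rate.

Only $B_{k-1}$ and $B_k$ can be positive on $U$. After clipping, each of them either vanishes on $U$ or is nonincreasing along $\nu$ by (10).

Finally, at points of $U$ with $\|u'\|\ge14$,
$$\langle u',a\rangle\le\|u'\|\big(\|u^*\|+\|u'-u\|-\|u'\|\big)<0 .$$
So $[\|u'\|-14]_0^1$ is nonincreasing as well, and (9) holds. ∎

### B.2 The Proof of Lemma 4.2

We take $c_1\le1/900$, so (5) implies $n\ge1/c_1\ge900$. Write $Y=(Y_1,\dots,Y_N)$. Up to a constant, the log-likelihood is
$$\ell(A,v)=-\frac1{2\varsigma^2}\sum_j\big(Y_j-\mu_j(Au_j,\langle v,u_j\rangle)\big)^2 .$$
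For fixed $Y$, it is nonpositive and locally Lipschitz, and its gradient grows at most linearly. Hence (2) and (3) apply to the posteriors below. Partial derivatives of $\mu_j$ are set to zero where they do not exist. Martingales refer to the filtration generated by $A$, $v$ and the past noise.

**Step 1: information about the tube.** The score $\nabla_A\ell=\varsigma^{-1}\sum_j\zeta_j(\nabla_1\mu_j)u_j^\top$ is a sum of martingale increments. Its expected squared Frobenius norm is therefore at most $225N\Lambda^2/\varsigma^2$. Apply (2) to the law of $A$ given $(v,Y)$ and average. Since $A$ and $v$ are independent,
$$I(A;Y)\le I(A;Y\mid v)\le\frac{225N\Lambda^2}{2n\varsigma^2}.\tag{11}$$

**Step 2: the tube is found in few directions.** Call round $j$ a *hit* if $\|Au_j-w_j\|<\rho$. Starting from $W_0=\{0\}$, *select* round $j$ if it is a hit and $\operatorname{dist}(u_j,W_{j-1})>5\rho$. Let $W_j$ be the span of the vectors $u_i$ selected through round $j$. Put $W=W_N$ and $J=\dim W$. Then $W_j$ is a function of $(A,Y_1,\dots,Y_{j-1})$, and
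$$\operatorname{dist}(u_j,W_j)\le5\rho\quad\text{for every hit }j.\tag{12}$$

Let $Q$ be the product of the laws of $A$ and $Y$, and condition on $Y$ under $Q$. Fix rounds $j_1<\dots<j_k$ such that each $u_{j_i}$ is more than $5\rho$ from the span of its predecessors in this list. Given the images of those predecessors under $A$, the vector $Au_{j_i}$ is Gaussian with covariance $b^2I_n/n$ for some $b>5\rho$.

The unit ball has volume at most $(2\pi e/n)^{n/2}$. Bounding the Gaussian density by its maximum, we find that round $j_i$ is a hit with conditional probability at most $(e/25)^{n/2}\le e^{-n}$. A union bound over such lists gives
$$Q(J\ge k)\le N^ke^{-nk}\le e^{-3nk/4}.$$
Hence $\mathbb E_Qe^{nJ/2}\le\sum_{k\ge0}e^{-nk/4}\le e$. By (4) and (11),
$$\mathbb EJ\le\frac2n\big(I(A;Y)+1\big)\le225\Big(1+\frac{N\Lambda^2}{n^2\varsigma^2}\Big).\tag{13}$$

**Step 3: information about $v$.** Let $S=\nabla_v\ell=\varsigma^{-1}\sum_j\zeta_j(\partial_2\mu_j)u_j$. By (i)–(iii), $|\partial_2\mu_j|\le1$, and this derivative is nonzero in at most $m$ rounds, all of which are hits. Thus $\mathbb E\|S\|^2\le225m/\varsigma^2$.

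Since $W_j\subseteq W$,
$$\Pi_{W^\perp}S=\Pi_{W^\perp}\sum_j\frac{\zeta_j}\varsigma(\partial_2\mu_j)\,\Pi_{W_j^\perp}u_j .$$
The summands on the right are martingale increments, and the outer projection is a contraction. So (12) gives $\mathbb E\|\Pi_{W^\perp}S\|^2\le25m\rho^2/\varsigma^2$. For $\Gamma=\Pi_{W^\perp}+\frac\rho{15}\Pi_W$ we conclude that
$$\mathbb E\|\Gamma S\|^2\le\frac{26m\rho^2}{\varsigma^2}\le26c_1n^2 .$$

Given $(A,Y)$, the matrix $\Gamma$ is fixed, and the log-density of $v$ has gradient $S-nv$. Apply (3) to this density with $\Sigma=\Gamma/\sqrt n$. Average, and add the prior entropy $\mathsf H(\mathcal N(0,I_n))-\frac n2\log n$. This gives
$$I(v;Y\mid A)\le\frac1{2n}\mathbb E\|\Gamma(S-nv)\|^2-\frac n2+\mathbb EJ\cdot\log\frac{15}\rho .$$
Since $\mathbb E\|\Gamma v\|^2\le\mathbb E\|v\|^2=1$, Minkowski's inequality bounds the first expectation by $n^2(1+\sqrt{26c_1})^2$. Using (13) and (5),
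$$I(v;Y)\le I(v;Y\mid A)\le n\big(\sqrt{26c_1}+238c_1\big).$$

**Step 4: conclusion.** Let $\mathcal B$ be the event $\max_j\langle v,u_j\rangle>1$. Under the product of the laws of $v$ and $Y$, it has probability at most $(N+1)e^{-n/450}\le e^{-n/900}$. Taking $g=\frac n{900}\mathbf 1_{\mathcal B}$ in (4) gives
$$\Pr(\mathcal B)\le\frac{900}n\big(I(v;Y)+\log2\big)\le900\big(\sqrt{26c_1}+239c_1\big).$$
This is at most $1/20$ when $c_1$ is small enough. ∎

### B.3 The Proof of Theorem 4.1

**Scaling.** Translate so that $x_0=0$. Set $n=\lfloor d/2\rfloor-1$, ignoring one coordinate if $d$ is odd. Define
$$\beta=200\delta\epsilon,\qquad T=\max\Big\{1,\Big\lceil\frac h{400\beta}\Big\rceil\Big\},\qquad\rho=\frac{15\beta H}{L\delta},\qquad\varsigma=\frac\sigma\beta .$$
Then $h\le\beta H\le h+400\beta$. For large $C$, (6) gives $\beta H\le\gamma$ and $\rho\le1$. Also, $T/\rho\le L/\epsilon$.

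Let $f(x)=\beta\varphi(x/(2\delta))$, $\Xi(x)=\mathcal N(f(x),\sigma^2)$ and $F(x;\xi)=\xi$. For regular parameters, Lemma 4.1 shows that Assumptions 1.1 and 2.1 hold. It also shows that $x/(2\delta)$ opens gate $T$ whenever $x$ is a $(\delta,\epsilon,h)$-solution. By Gaussian concentration, regularity fails with probability $\mathcal O(T^2)e^{-\Omega(n)}\le1/10$.

Equivalently, the algorithm observes $\varphi$ with $\mathcal N(0,\varsigma^2)$ noise. We make it use exactly $N$ queries on every instance, regular or not, and we regard its output as an unanswered query $N+1$. The hypothesis of the theorem implies that gate $T$ is opened with probability at least $\frac12\cdot\frac9{10}$.

Suppose that
$$N\le\frac{c_1Tn^2\varsigma^2}{2\rho^2}.\tag{14}$$
We show that gate $T$ is then opened with probability at most $1/5$. By conditioning on its random seed, we may take the algorithm to be deterministic.

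Put $m=\lfloor c_1n^2\varsigma^2/\rho^2\rfloor$ and $\Lambda=7H/\rho$. Then
$$\frac{N\Lambda^2}{n^2\varsigma^2}=\mathcal O\Big(\frac{T^3}{\rho^4}\Big)=\mathcal O\Big(\frac{L^4}{\epsilon^4}\Big),\qquad\log\big((N+1)T\big)=\mathcal O\Big(\log\frac{nL(1+\varsigma)}\epsilon\Big).$$
For large $C$, (6) therefore implies both (5) and $(N+1)Te^{-n/450}\le1/20$.

**Truncation.** For $1\le i\le T$, obtain $\varphi_i$ from $\varphi$ by two deletions. Remove the argument $2-q_k$ from $B_k$ for all $k\ge i$, and remove the summands of $\Phi$ with $k>i$. Then $\varphi_i$ does not involve $v_{i+1},\dots,v_T$, and it involves $v_i$ only through $\omega_i(t)[q_i]_{-20}^{20}$. Fact (F1) still holds for $\varphi_i$, and so does (F2), with no condition needed on $q_i,\dots,q_T$. We need two properties.

*(a) If $x$ opens no gate $k\ge i$, then $\varphi_i(x)=\varphi(x)$.* If $\|u\|\ge15$, this follows from (F1). Otherwise $2-q_k\ge1$ for all $k\ge i$, so the first deletion does not change $P$. If $t\ge t_i+1$, then (F2) and (F1) apply. If $t<t_i+1$, the deleted summands vanish.

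*(b) If $i\ge2$ and $x$ does not open gate $i-1$, then $\varphi_i(x)$ does not depend on $v_i$.* If $\|u\|\ge15$ or $t\ge t_{i-1}+1$, the truncated $P$ equals $1$. Otherwise $\omega_i(t)=0$.

**Stages.** Let $\tau_0=1$, and let $\tau_i$ be the first round whose query opens some gate $k\ge i$. Call stage $i$ *short* if $\tau_i\le N+1$ and $\tau_i\le\tau_{i-1}+m$. We claim that each stage is short with probability at most $1/10$.

Fix $i$ and condition on $v_1,\dots,v_{i-1}$. Consider a second run of the algorithm with the same noise. In this run, let $\tau'$ be the first round whose query opens gate $i-1$, with $\tau'=1$ if $i=1$. Rounds $j<\tau'+m$ are answered using $\varphi_i$, and later rounds using the zero function.

This run has the form required by Lemma 4.2, with $v=v_i$. The function $\mu_j$ is the mean answer, viewed as a function of $Au_j$ and $q_i$. A query with $\|u\|\ge15$ has a known mean, and we represent it by $u_j=0$ and a constant $\mu_j$. Condition (i) follows from the formula for $\varphi_i$, condition (ii) from (F1), and condition (iii) from (b).

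So the second run opens gate $i$ with probability at most $1/20$. It is independent of $v_{i+1},\dots,v_T$, so it opens a later gate with probability at most $(N+1)Te^{-n/450}\le1/20$.

Now suppose that stage $i$ is short in the original run. We show by induction that the two runs make the same queries through round $\tau_i$. Assume that their queries agree through a round $j<\tau_i$. Then either $\tau'>j$ or $\tau'\ge\tau_{i-1}$. Since $j<\tau_i\le\tau_{i-1}+m$, in both cases $j<\tau'+m$. By (a), the two answers in round $j$ agree, and hence so do the next queries. The second run therefore also opens a gate $k\ge i$. This proves the claim.

**Conclusion.** If gate $T$ is opened, then $\sum_i(\tau_i-\tau_{i-1})\le N\le T(m+1)/2$. The increments are nonnegative, and each stage that is not short contributes at least $m+1$. So at least $T/2$ stages are short. By Markov's inequality, this has probability at most $1/5$, which contradicts the lower bound $\frac12\cdot\frac9{10}$.

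Thus (14) fails. Substituting $T=H/400$ and the values of $\rho$ and $\varsigma$,
$$N>\frac{c_1n^2\sigma^2L^2\delta^2}{2\cdot225\cdot400\,\beta^3\,(\beta H)}\ge c\,\frac{d^2\sigma^2L^2}{\delta\epsilon^3(h+\delta\epsilon)}.\qquad∎$$

## Appendix C The Proof of Proposition 5.1

Take $h=0$ and $p=1/3$.

(a) Use $\delta=\epsilon/L_g$ and the constant radius $r=\delta/6$. This radius is at least $\delta\epsilon/(64L)$, so the error bounds of Appendix A.2 and inequality (7) still hold. Smoothness and the symmetry of the ball give $|f_r-f|\le L_gr^2/2=\delta\epsilon/72$. Hence (7) again implies (8). The method stops within $\mathcal O(\gamma L_g\epsilon^{-2})$ blocks, each of which uses $\mathcal O(d^2\sigma^2L_g^2\epsilon^{-4}+dL^2\epsilon^{-2})$ queries. A $(\delta,\epsilon)$-stationary point has gradient norm at most $\epsilon+L_g\delta=2\epsilon$.

(b) Use $g_t=\frac d{2r}\big(F(y_t+r\theta_t;\xi_t)-F(y_t-r\theta_t;\xi_t)\big)\theta_t$. This estimator is unbiased for $\nabla f_r(y_t)$, and its second moment is at most $16\sqrt{2\pi}\,dL^2$ for every $r>0$ [15]. Appendix A uses only these two properties of the estimator, so it applies with $G_r^2=16\sqrt{2\pi}\,dL^2$. There are $\mathcal O(\gamma/(\delta\epsilon))$ blocks, each of which uses $\mathcal O(dL^2\epsilon^{-2})$ queries. ∎
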